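# On the number of stable trajectories and the calculation of stability radii for a vector combinatorial problem with many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vector combinatorial linear problem with $m$ elements, $n$ criteria split into groups, and coefficients bounded by 1 in absolute value. For every system of trajectories and $0<\varepsilon\le1$, at most $\exp(O(\varepsilon^{-2}\ln^2m\,\ln 2n))$ trajectories remain efficient under all perturbations of $l_\infty$-norm below $\varepsilon$. For $\varepsilon\le1/180$ and $\varepsilon^{-2}\ln2n\le m^{1-\gamma}$, with $\gamma>0$ fixed, the logarithm of their largest possible number is found up to a constant factor for every partition, from the jointly-extremal to the Pareto principle. For paths in acyclic digraphs and for matroid bases, the smaller of the stability and quasi-stability radii is calculated with any fixed additive error in quasi-polynomial time (expected time for matroids), with no restriction on $n$. Under the Exponential Time Hypothesis, polynomial time is impossible for paths once the fixed error is small enough.

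**Mathematics subject classification:** 90C29, 90C31, 90C27, 68Q25.

**Keywords and phrases:** Multiobjective optimization, Pareto optimality, jointly-extremal optimality, stability radius, quasi-stability radius, quasi-polynomial algorithm.

## 1 Problem statement

Let $N_m=\{1,\dots,m\}$, $m\ge2$, and let $T\subseteq2^{N_m}$, $|T|\ge2$, be a system of *trajectories*. We identify a trajectory with its incidence vector. A matrix $A\in\mathbf R^{n\times m}$ with rows $A_i$ defines the criteria
$$f_i(t)=A_it\to\min_{t\in T},\qquad i\in N_n.$$

Fix a partition of $N_n$ into nonempty groups $J_1,\dots,J_s$, and put $\nu=\max_k|J_k|$. As in [1], a trajectory is *(generalized) efficient* if it is Pareto optimal for the criteria of at least one group. Denote the set of efficient trajectories by $T^n(A)$. The case $s=1$ gives the Pareto principle, and $s=n$ the jointly-extremal principle.

The norm $\|\cdot\|$ of a matrix or a vector is the largest absolute value of its entries. The *stability radius* $\rho_1$ is the supremum of those $\varepsilon>0$ for which $T^n(A+B)\subseteq T^n(A)$ whenever $\|B\|<\varepsilon$. The reverse inclusion defines the *quasi-stability radius* $\rho_2$. Here $\sup\emptyset=0$. Thus
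$$\rho=\min\{\rho_1,\rho_2\}$$
is the radius of the largest open ball about $A$ in which the efficient set does not change. All these radii scale with $A$, so **we assume throughout that $\|A\|\le1$**.

Write $\Delta(t,t')=\|t-t'\|_1$ and $g_i(t,t')=f_i(t)-f_i(t')$. Then $|g_i(t,t')|\le\Delta(t,t')$. Put
$$\sigma_k(t)=\min_{t'\in T\setminus\{t\}}\ \max_{i\in J_k}\frac{g_i(t',t)}{\Delta(t,t')},\qquad \sigma(t)=\max_{k\in N_s}\sigma_k(t).$$
Extending [2–4], Emelichev, Gurevsky and Platonov [1] proved that $\rho_2=\min_{t\in T^n(A)}\sigma(t)$ and that, if $T^n(A)\ne T$,
$$\rho_1=\min_{k\in N_s}\ \min_{t\in T\setminus T^n(A)}\ \max_{t'\in T^n(A)}\ \min_{i\in J_k}\frac{g_i(t,t')}{\Delta(t,t')}.\tag{1}$$

Call $t$ *$\varepsilon$-stable* if $t\in T^n(A+B)$ for all $\|B\|<\varepsilon$. The next lemma restates the argument of [1] for a single trajectory.

**Lemma 1.** *For $\varepsilon>0$, a trajectory $t$ is $\varepsilon$-stable if and only if $\sigma(t)\ge\varepsilon$. Moreover, $\rho=\min_{t\in T}|\sigma(t)|$.*

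*Proof.* A trajectory with $\sigma(t)>0$ is efficient, and one with $\sigma(t)<0$ is not. Adding $B$ to $A$ changes $\sigma(t)$ by at most $\|B\|$. If every row of $B$ equals $\alpha(2t-\mathbf 1)$, $\alpha\in\mathbf R$, then $\|B\|=|\alpha|$ and $\sigma(t)$ becomes $\sigma(t)-\alpha$. Hence $t$ is efficient for all $\|B\|<\varepsilon$ exactly when $\sigma(t)\ge\varepsilon$, and inefficient for all such $B$ exactly when $\sigma(t)\le-\varepsilon$. □

These formulas range over all trajectories, of which there are usually exponentially many. We ask how large a stable efficient set can be, and whether this enumeration can be avoided.

For one criterion, the radius of a given optimal solution can be calculated in polynomial time whenever the problem itself can be solved in polynomial time [5]. An inverse optimization approach to vector problems is given in [6], and the scalar radius under random costs is studied in [7]. The general size bounds for approximate Pareto sets [8] and for randomly perturbed problems [9] have the number of criteria in the exponent. So does the elementary bound $(1+m/\varepsilon)^{n-1}$ for the number of $\varepsilon$-stable Pareto optima. Stability has been used as a source of tractability for scalar problems [10] and for bimatrix games [11].

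We show that stability removes the exponential dependence on $n$. Theorem 1 bounds the number of $\varepsilon$-stable trajectories for every $T$, and is sharp in the range stated there. Theorem 2 describes these trajectories for matroids. Theorems 3 and 4 give algorithms for paths in acyclic digraphs and for matroid bases. Theorem 5 is a conditional lower bound on the running time for paths.

Below, $C$ and $c$ are positive absolute constants, and $C_\gamma,c_\gamma$ are positive and depend only on $\gamma$. Their values may change from line to line.

## 2 Number of stable trajectories

Given $m$, $\varepsilon$ and the partition, let $W$ be the largest number of $\varepsilon$-stable trajectories over all $T$ and all $A$ with $\|A\|\le1$. In particular, $|T^n(A)|\le W$ whenever $\rho_2\ge\varepsilon$.

We need two facts from the geometry of normed spaces, and include their proofs. The first is an entropy estimate obtained by Maurey's empirical method; see [12].

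**Lemma 2.** *Let $M\in\mathbf R^{p\times m}$, $\|M\|\le1$, $0<\delta\le1$, $r>0$ and $\kappa=\delta^{-2}\ln m$. Suppose that $Z\subset\mathbf R^m$ lies in an $l_1$-ball of radius $r$ and that $\|M(z-z')\|\ge\delta r$ for distinct $z,z'\in Z$. Then*
$$\ln|Z|\le C\kappa\ln(2+p/\kappa)\le C\delta^{-2}\ln m\,\ln2p.$$

*Proof.* We may take the unit ball centered at 0. For $z\in Z$, consider the random vector equal to $\operatorname{sign}(z_j)e_j$ with probability $|z_j|$, and to 0 with the remaining probability. Let $y$ be the average of $K$ independent copies. It has at most $(2m+1)^K$ possible values, and Hoeffding's inequality gives
$$\Pr\{|M_i(z-y)|\ge x\}\le2e^{-Kx^2/2}.\tag{2}$$

Take $K=\lceil8\delta^{-2}\ln(2+p/\kappa)\rceil$. Then $\theta=e^{-K\delta^2/8}\le\min\{1/2,\kappa/p\}$. Let $v_i$ be $2M_i(z-y)/\delta$ rounded toward zero. By (2),
$$\mathbf E|v_i|\le2\sum_{l\ge1}\theta^{l^2}\le4\theta.$$
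Hence we can assign to $z$ a pair $(y,v)$ with $\|v\|_1\le4\kappa$ and $\|Mz-My-\delta v/2\|<\delta/2$. Distinct points of $Z$ receive distinct pairs.

With $w=\lfloor4\kappa\rfloor$, the number of possible $v$ is at most $\binom{2p+w}{w}\le(e(1+p/(2\kappa)))^{4\kappa}$. Multiplying by $(2m+1)^K$ and using $\kappa\ge\ln2$ proves the lemma. □

The second fact is a form of the known embeddings by random sign matrices [13, 14].

**Lemma 3.** *There is an integer $C_0$ such that, for all positive integers $d,l$, some matrix $H$ with entries $\pm1$, with $dl$ columns and $C_0d2^l$ rows, satisfies*
$$\max_aH_aw\ge\frac{\|w\|_1}{10\sqrt d}\qquad\text{for all }w\in\mathbf R^{dl}.$$

*Proof.* Let $G$ be a random sign matrix of size $C_0d\times d$, and let $\varphi(w)$ be the average of $|G_aw|$ over its rows. For $\|w\|_2=1$, the variable $G_aw$ is subgaussian with an absolute constant, has second moment 1, and has fourth moment at most 3. Therefore $1/\sqrt3\le\mathbf E\varphi(w)\le1$, and $|\varphi(w)-\mathbf E\varphi(w)|>0.1$ with probability at most $2e^{-cC_0d}$.

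The unit sphere has a $1/4$-net of at most $9^d$ points. For large $C_0$, some $G$ satisfies $0.477\le\varphi\le1.1$ on this net. Since $\varphi$ is a seminorm, on the whole sphere we have $\varphi\le1.1\cdot\frac43<1.47$, and then $\varphi\ge0.477-1.47/4>0.1$. Thus $\varphi(w)\ge\|w\|_1/(10\sqrt d)$ on $\mathbf R^d$.

Let $H$ have the rows $(\pm G_a,\dots,\pm G_a)$, with $l$ blocks, for all $a$ and all signs. For $w=(w^1,\dots,w^l)$, the maximum over the signs is $\sum_j|G_aw^j|$. Its average over $a$ is $\sum_j\varphi(w^j)$, which gives the claim. □

Put
$$u=\frac{\ln m}{\varepsilon^2},\qquad F=\frac{\ln^2m}{\varepsilon^2}\,\ln\Bigl(1+\frac{\nu-1}{u}\Bigr).$$

**Theorem 1.** (a) *For $0<\varepsilon\le1$,*
$$\ln W\le C\varepsilon^{-2}\ln^2m\,\ln2n.$$
*If also $\varepsilon\ge1/m$, then $\ln W\le\ln s+CF$.*

(b) *Let $0<\gamma<1$, $0<\varepsilon\le1/180$ and $\varepsilon^{-2}\ln2n\le m^{1-\gamma}$. Then*
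$$c_\gamma(\ln s+F)\le\ln W\le\ln s+CF.$$
*If moreover $\nu\ge2$, some path problem in a series-parallel network with $m$ arcs has at least $e^{c_\gamma F}$ trajectories, all of them $\varepsilon$-stable.*

*Proof.* (a) Fix $k$ and put $S=\{t:\sigma_k(t)\ge\varepsilon\}$. By Lemma 1, the $s$ sets of this form cover all $\varepsilon$-stable trajectories. If $M$ consists of the rows of $A$ in $J_k$, then
$$\|M(t-t')\|\ge\varepsilon\Delta(t,t'),\qquad t,t'\in S.$$

In the intersection of $S$ with a Hamming ball of radius $r$, choose a maximal subset with pairwise distances greater than $r/2$. By Lemma 2 with $\delta=\varepsilon/2$, it has at most $\exp(Cu\ln(2+\nu/u))$ points. The balls of radius $r/2$ about these points cover the intersection. Start with $r=m$ and repeat this step $\lfloor\log_2m\rfloor+1$ times. The resulting balls have radius less than 1, so
$$\ln|S|\le Cu\ln m\,\ln(2+\nu/u).$$
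This proves the first inequality. It also proves the second when $\nu-1\ge u$.

Now let $\nu-1<u$. Each $f_i$ takes its values in an interval of length $m$. For all criteria of $J_k$ but the last, divide this interval into half-open intervals of length $\varepsilon$. Suppose that distinct $t,t'\in S$ lie in the same cell of this grid, and that the last criterion is no larger at $t'$ than at $t$. Then $g_i(t',t)<\varepsilon$ for all $i\in J_k$, contrary to $t\in S$. Hence
$$|S|\le(1+m/\varepsilon)^{\nu-1}.$$
For $\varepsilon\ge1/m$ this gives $\ln|S|\le C(\nu-1)\ln m\le CF$.

(b) The assumptions imply $\varepsilon\ge1/m$, so the upper bound follows from (a). They also imply $s\le2^m$. Choose distinct trajectories $t_1,\dots,t_s$, and let all rows in $J_k$ equal $\mathbf1-2t_k$. Then $\sigma_k(t_k)=1$, so $W\ge s$. It remains to construct the network for $\nu\ge2$.

We use only criteria from a largest group and set all unused rows to zero. If the network has fewer than $m$ arcs, we append arcs of zero cost in series.

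Let $d,l,b,h$ be positive integers, and take $H$ from Lemma 3. Choose a maximal set $V\subseteq\{0,1\}^b$ with pairwise distances at least $b/4$. By Hoeffding's inequality, a ball of radius $b/4$ contains at most $2^be^{-b/8}$ points. Thus $|V|\ge e^{b/8}$.

Connect in series blocks indexed by $(j,\tau)$, where $j\in N_{dl}$ and $0\le\tau<h$. Block $(j,\tau)$ consists of parallel paths of $9^\tau$ arcs each, one for every $v\in V$. The criteria are indexed by pairs $(a,\beta)$, where $a$ is a row of $H$ and $\beta\in N_b$. In criterion $(a,\beta)$, every arc of path $v$ in block $(j,\tau)$ costs $H_{aj}v_\beta$.

A trajectory $t$ is a choice of $v^{j,\tau}\in V$ in each block, and
$$f_{(a,\beta)}(t)=\sum_jH_{aj}w_{j\beta},\qquad w_{j\beta}=\sum_\tau9^\tau v^{j,\tau}_\beta.$$
Take another trajectory $t'$, with corresponding numbers $w'_{j\beta}$. Let $\Delta_j$ be the contribution of the blocks $(j,\cdot)$ to $\Delta(t,t')$. If $\Delta_j>0$, let $\tau$ be the largest index at which the choices in these blocks differ. Then $\Delta_j\le\frac94\,9^\tau$, and
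$$\sum_\beta|w'_{j\beta}-w_{j\beta}|\ge\frac b4\,9^\tau-b\sum_{\tau'<\tau}9^{\tau'}\ge\frac b8\,9^\tau\ge\frac{b\Delta_j}{18}.$$
Summing over $j$, we find $\beta$ with $\sum_j|w'_{j\beta}-w_{j\beta}|\ge\Delta(t,t')/18$. By Lemma 3,
$$\max_ag_{(a,\beta)}(t',t)\ge\frac{\Delta(t,t')}{180\sqrt d}.$$

Consequently all trajectories are $\varepsilon$-stable if $d\le d^*=\lfloor(180\varepsilon)^{-2}\rfloor$. The network uses $C_0db2^l$ criteria and at most $dl2^b9^h$ arcs, and
$$\ln|T|\ge dlbh/8.\tag{3}$$
Put $h=\lfloor\gamma\ln m/4\rfloor$. Then $18^h\le m^\gamma$, and $c_\gamma u\le d^*h\le u$ provided that $h\ge1$.

*Case 1: $h\ge1$ and $\nu\ge2C_0d^*h$.* Take $d=d^*$, $b=h$ and $l=\lfloor\log_2(\nu/(C_0d^*h))\rfloor$. At most $\nu$ criteria are used. Since $dl\le\varepsilon^{-2}\ln2n\le m^{1-\gamma}$, at most $m$ arcs are used. Finally, $l\ge c\ln(1+\nu/u)$, so (3) gives $\ln|T|\ge c_\gamma F$.

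*Case 2: $2C_0\le\nu<2C_0d^*h$.* Put $y=\nu/(2C_0)$, $l=1$, $d=\min\{d^*,\lfloor y\rfloor\}$ and $b=\lfloor y/d\rfloor$. Then $1\le b\le h$ and $y/2\le bd\le y$. Again there are enough criteria and arcs, and $\ln|T|\ge yh/16\ge c_\gamma\nu\ln m\ge c_\gamma F$.

*Case 3: $\nu<2C_0$ or $h=0$.* Here $F\le C_\gamma\ln m$. Indeed, $F\le(\nu-1)\ln m$ always, while for $h=0$ we have $m<e^{4/\gamma}$ and $F\le m\ln^2m$.

We use a simpler network. Connect in series blocks $\tau=0,\dots,\lfloor\log_3(m+1)\rfloor-1$, each made of two parallel paths of $3^\tau$ arcs. The arcs of one path have cost vector $(1,-1)$, and those of the other $(-1,1)$. If $\tau$ is the last block where $t$ and $t'$ differ, then $|g_1(t,t')|\ge3^\tau\ge\Delta(t,t')/3$. Since $g_2=-g_1$, all trajectories are $1/3$-stable, and there are at least $m^c$ of them. □

The two extreme partitions give the following.

**Corollary 1.** *Under the assumptions of Theorem 1(b), $W=n$ for the jointly-extremal principle. For the Pareto principle, up to factors depending only on $\gamma$,*
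$$\ln W\asymp(n-1)\ln m\quad\text{if }n-1\le u,\qquad\quad\ln W\asymp\varepsilon^{-2}\ln^2m\,\ln n\quad\text{if }n\ge u^2.$$

Thus the exponential growth in $n$ stops at about $\varepsilon^{-2}\ln m$ criteria. Taking $\varepsilon=\rho_2$ in Theorem 1(a) bounds the radius itself.

**Corollary 2.** *For every $T$ and every partition, if $|T^n(A)|\ge2$, then*
$$\rho_2\le C\ln m\,\sqrt{\frac{\ln2n}{\ln|T^n(A)|}}.$$

## 3 Matroid problems

Let $T$ be the set of bases of a matroid, for example the spanning trees of a graph. We use the following result of Chekuri, Vondrák and Zenklusen [15, Theorem 1.1 and Section 3]. Every $x\in\operatorname{conv}T$ can be rounded in polynomial time to a random basis $q$ with $\mathbf Eq=x$ such that, for all $I\subseteq N_m$,
$$\mathbf E\prod_{j\in I}q_j\le\prod_{j\in I}x_j,\qquad\mathbf E\prod_{j\in I}(1-q_j)\le\prod_{j\in I}(1-x_j).\tag{4}$$

**Lemma 4.** *If $M\in\mathbf R^{p\times m}$, $\|M\|\le1$, $t\in T$ and $0<\theta\le1/2$, then*
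$$\mathbf E\max_iM_i(q-x)\le\frac{\ln p}{\theta}+2\theta\|x-t\|_1.$$

*Proof.* For $|a|\le1$,
$$\mathbf Ee^{a(q_j-x_j)}\le1+a^2x_j(1-x_j)\le e^{a^2|x_j-t_j|}.$$
Fix $i$ and split the indices $j$ into two classes according to the sign of $M_{ij}$. In one class, each $e^{2\theta M_{ij}q_j}$ is a nonnegative combination of 1 and $q_j$. In the other, it is a nonnegative combination of 1 and $1-q_j$. By (4), within each class the expectation of the product is at most the product of the expectations.

The Cauchy–Schwarz inequality now gives $\mathbf Ee^{\theta M_i(q-x)}\le e^{2\theta^2\|x-t\|_1}$. Sum over $i$ and apply Jensen's inequality. □

The next theorem shows that every stable basis is close to the optimum of a short sum of criteria.

**Theorem 2.** *Let $T$ be the set of bases of a matroid, $0<\varepsilon\le1$, and $K=\lceil32\varepsilon^{-2}\ln4m\rceil$. For every $\varepsilon$-stable $t$ there are $K$ criteria from one group, repetitions allowed, such that every basis $t'$ minimizing their sum satisfies*
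$$\Delta(t,t')\le16\varepsilon^{-2}\ln\nu.$$
*Hence there are at most $s\exp(C\varepsilon^{-2}\ln m\,\ln\nu)$ $\varepsilon$-stable bases.*

*Proof.* Choose $k$ with $\sigma_k(t)\ge\varepsilon$. Then $\max_{i\in J_k}A_i(q-t)\ge\varepsilon\Delta(q,t)$ for every basis $q$. The function $x\mapsto\|x-t\|_1$ is affine on $[0,1]^m$. Round $x\in\operatorname{conv}T$ to $q$, take expectations, and apply Lemma 4 with $\theta=\varepsilon/4$. This gives
$$\max_{i\in J_k}A_i(x-t)-\frac\varepsilon2\|x-t\|_1\ge-\frac{4\ln\nu}{\varepsilon}.$$
By the minimax theorem, some convex combination $a$ of the rows $A_i$, $i\in J_k$, satisfies
$$a(t'-t)\ge\frac\varepsilon2\Delta(t,t')-\frac{4\ln\nu}\varepsilon\qquad\text{for all }t'\in T.$$

As in [16], sample $K$ rows with the probabilities given by this combination. Their average $\bar a$ differs from $a$ by more than $\varepsilon/4$ in a given coordinate with probability at most $2e^{-K\varepsilon^2/32}\le1/(2m)$. So some sample has $\|\bar a-a\|\le\varepsilon/4$. If $t'$ minimizes $\bar a$, then
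$$0\ge\bar a(t'-t)\ge\frac\varepsilon4\Delta(t,t')-\frac{4\ln\nu}\varepsilon.$$
This is the required inequality. There are at most $s\nu^K$ samples, and a Hamming ball of radius $R$ contains at most $(m+1)^R$ sets. □

The last estimate is sharp, up to a factor in the exponent depending on $\gamma$, when the assumptions of Theorem 1(b) hold, $s=1$, $n\ge u^2$ and $m$ is large in terms of $\gamma$. To see this, keep $d,l,b$ from Case 1 or 2, but use only the blocks with $\tau=0$. The trajectories are then the spanning trees of a multigraph, and $\ln|T|\ge dlb/8\ge c_\gamma\varepsilon^{-2}\ln m\,\ln n$. In this range, therefore, paths and matroids differ by one factor $\ln m$ in the exponent.

## 4 Calculation of the radius

In a *path problem*, $T$ is the set of source–sink paths in an acyclic digraph with $m$ arcs. In a *matroid problem*, $T$ is the set of bases of a matroid given by an independence oracle. We take $A$ and $\varepsilon\in(0,1]$ rational, and omit from running times a factor polynomial in the input length. The partition is arbitrary.

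**Theorem 3.** *A list $L\subseteq T$ containing all $\varepsilon$-stable trajectories can be constructed in time $\exp(O(\varepsilon^{-2}\ln^2m\,\ln2n))$ for path problems, and in time $\exp(O(\varepsilon^{-2}\ln m\,\ln2n))$ for matroid problems.*

*Proof.* For a matroid, enumerate the sums in Theorem 2, minimize each by the greedy algorithm, and list all bases within distance $16\varepsilon^{-2}\ln\nu$ of the result.

For paths, fix $k$ and process the vertices in topological order, starting with the empty path at the source. The candidates at a vertex $v$ are the paths retained at its predecessors, extended by an arc to $v$. Retain a candidate $q$ if
$$\max_{i\in J_k}g_i(q',q)\ge\varepsilon\Delta(q,q')$$
for every other candidate $q'$. The retained paths form a system in which every trajectory is $\varepsilon$-stable, so Theorem 1(a) bounds their number.

Suppose that $\sigma_k(t)\ge\varepsilon$ and that $q$ is the initial part of $t$ ending at $v$. Replacing $q$ by another path $q'$ from the source to $v$ gives a trajectory $t'$ with $t'-t=q'-q$. Thus $q$ passes the test, and by induction $t$ is retained at the sink. Take the union over $k$. □

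**Corollary 3.** *For path and matroid problems with $\rho_2\ge\varepsilon$, the whole set $T^n(A)$ can be found exactly within the time bounds of Theorem 3.*

Indeed, $L$ then contains the Pareto set of each group, so the efficient trajectories of $L$ are those of $T$. Under the assumptions of Theorem 1(b), with $s=1$ and $n\ge u^2$, the exponent for paths is optimal up to a factor depending on $\gamma$, because the output can be that large.

To calculate $\rho$ without assuming stability, we must also control the trajectories outside $L$.

**Lemma 5.** *Given $t_0\in T$, $r\in N_m$, $0<\delta\le1$ and a $p\times m$ matrix $M$ with $\|M\|\le1$, one can construct $Q(t_0,r)\subseteq T$ with the following property: for every $t\in T$ with $\Delta(t,t_0)=r$, some $q\in Q(t_0,r)$ satisfies $\|M(t-q)\|\le\delta r$. For paths this takes time $\exp(O(\delta^{-2}\ln^3m\,\ln2p))$. For matroids it takes expected time $\exp(O(\delta^{-2}\ln m\,\ln2p))$.*

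*Proof. Paths.* Number the vertices topologically. Let $t_0[v,v')$ be the set of arcs of $t_0$ with tails in $\{v,\dots,v'-1\}$. Give a path $q$ from $v$ to $v'$ the *weight* $\Delta(q,t_0[v,v'))$. Weight is additive under concatenation, and the weight of a trajectory $t$ is $\Delta(t,t_0)$.

Put $h=\lceil\log_2m\rceil$ and $\delta'=\delta/h$. At stage 0, keep all paths with at most one arc. At stage $\tau=1,\dots,h$, form all concatenations of two paths kept at the preceding stage. Among those with given ends and given weight $w$, keep a maximal subset with $\|M(q-q')\|>\delta'w$ for distinct members. These paths lie in an $l_1$-ball of radius $w$, so Lemma 2 bounds the size of the subset by $\exp(O(\delta^{-2}\ln^3m\,\ln2p))$. For $w=0$ there is at most one path.

We claim that for every path $t$ with at most $2^\tau$ arcs and weight $w$, stage $\tau$ keeps a path $q$ with the same ends and weight such that $\|M(t-q)\|\le\tau\delta'w$. Split $t$ into two parts with at most $2^{\tau-1}$ arcs each. By induction, replacing the parts causes total error at most $(\tau-1)\delta'w$. Passing to the maximal subset adds at most $\delta'w$. Stage $h$ therefore gives the required set.

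*Matroids.* If $r\le128\delta^{-2}\ln2p$, list all bases at distance $r$ from $t_0$. Otherwise put $K=\lceil32\delta^{-2}\ln4p\rceil$ and enumerate all averages $y$ of $K$ vectors from $\{0,\pm e_1,\dots,\pm e_m\}$. For each $y$, use linear programming to find, if it exists, a point $x\in\operatorname{conv}T$ with
$$\|x-t_0\|_1\le r,\qquad\|M(x-t_0-ry)\|\le\delta r/4.$$
By (2), every $t$ with $\Delta(t,t_0)=r$ satisfies these conditions for some $y$. The point $x$ found for that $y$ has $\|M(t-x)\|\le\delta r/2$.

Round $x$ to a basis $q$. Lemma 4, applied to the rows $\pm M_i$ with $\theta=\delta/16$, gives $\mathbf E\|M(q-x)\|\le\delta r/4$. Repeat the rounding until $\|M(q-x)\|\le\delta r/2$, and keep $q$. The expected number of trials is at most two. □

**Theorem 4.** *A number $\hat\rho$ with $|\hat\rho-\rho|\le\varepsilon$ can be calculated*

- *for path problems, deterministically in time $\exp(O(\varepsilon^{-4}\ln^5m\,\ln2n))$;*
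- *for matroid problems, by an always correct randomized algorithm in expected time $\exp(O(\varepsilon^{-4}\ln^2m\,\ln2n))$.*

*Proof.* Take $L$ from Theorem 3, adding an arbitrary trajectory if it is empty. Let $M$ consist of the rows of $A$ and the rows $\mathbf1-2t'$, $t'\in L$. The latter measure changes of distance:
$$(\mathbf1-2t')(t-q)=\Delta(t,t')-\Delta(q,t').$$
Put $\delta=\varepsilon/2$. Let $Q$ be the union of $L$ and all sets $Q(t_0,r)$ with $t_0\in L$, $r\in N_m$.

We assign a representative $q(t)\in Q$ to each $t\in T$. For $t\in L$, put $q(t)=t$. For $t\notin L$, take a nearest $t_0\in L$, put $r=\Delta(t,t_0)$, and let $q=q(t)$ be given by Lemma 5. For every $t'\in L$ we have $r\le\Delta(t,t')$, whence
$$|g_i(t,q)|\le\delta\Delta(t,t'),\qquad|\Delta(q,t')-\Delta(t,t')|\le\delta\Delta(t,t').$$
In particular, $q(t)\notin L$ when $t\notin L$. Since $|g_i(q,t')|\le\Delta(q,t')$, it also follows that
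$$\left|\frac{g_i(t,t')}{\Delta(t,t')}-\frac{g_i(q(t),t')}{\Delta(q(t),t')}\right|\le\varepsilon\qquad(t\in T,\ t'\in L\setminus\{t\},\ i\in N_n).\tag{5}$$

Consider the problem with $T$ replaced by $Q$. Calculate its efficient set $E'$, its function $\sigma'$ and its radius $\rho'=\min_{q\in Q}|\sigma'(q)|$ by enumeration. Output $\hat\rho=\rho'$ if $E'\subseteq L$, and $\hat\rho=0$ otherwise. The time bounds follow from Theorem 3 and Lemma 5 with $p=n+|L|$.

First we prove $\hat\rho\ge\rho-\varepsilon$. We may assume $\rho\ge\varepsilon$, so that $T^n(A)\subseteq L$. For $t\in T^n(A)$ we have $\sigma'(t)\ge\sigma(t)\ge\rho$. For $t\in Q\setminus T^n(A)$, formula (1) gives $\sigma'(t)\le-\rho$, because the dominating trajectories in (1) belong to $T^n(A)\subseteq Q$. Hence $E'=T^n(A)$ and $\hat\rho=\rho'\ge\rho$.

Next we prove $\hat\rho\le\rho+\varepsilon$. We may assume $E'\subseteq L$ and $\rho'>\varepsilon$. If $t'\in E'$, then $\sigma'(t')\ge\rho'$. Every competitor $t\ne t'$ in $T$ has $q(t)\ne t'$, so (5) gives $\sigma(t')\ge\rho'-\varepsilon$.

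If $t\in T\setminus E'$, then $q(t)\notin E'$. By (1) for the problem on $Q$, for each $k$ there is $t'\in E'$ with
$$g_i(q(t),t')\ge\rho'\Delta(q(t),t')\qquad\text{for all }i\in J_k.$$
Now (5) gives $\sigma(t)\le-(\rho'-\varepsilon)$. By Lemma 1, $\rho\ge\rho'-\varepsilon$. □

## 5 Lower bound on the running time

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $\mu_0$ clauses cannot be decided in time $2^{o(\mu_0)}$ [17].

We use the quasi-linear PCP theorem [18], followed by the standard reduction of the number of occurrences [19]. It provides constants $\alpha>0$, $D$ and a polynomial-time transformation of such a formula into a 3-CNF formula with $\mu\le\mu_0\ln^{O(1)}\mu_0$ clauses, in which each variable occurs at most $D$ times. A satisfiable formula stays satisfiable. If the original formula is unsatisfiable, every assignment violates at least $\alpha\mu$ new clauses. The division into $\sqrt\mu$ blocks below follows the idea of birthday repetition [20].

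**Theorem 5.** *Assume ETH. There is $\varepsilon_0>0$ such that, for every $\eta>0$, no deterministic algorithm with running time $\exp(O(\ln^{2-\eta}(mn)))$ distinguishes $\rho=0$ from $\rho\ge\varepsilon_0$. This holds already for path problems in series-parallel networks with the Pareto principle and coefficients in $\{0,\pm1\}$.*

*Proof.* Put $K=\lceil\sqrt\mu\rceil$ and divide the clauses into $K$ blocks of at most $K$ clauses. Let $V_j$ be the set of assignments to the variables of block $j$ that satisfy its clauses, padded with zeros to vectors in $\{0,1\}^{3K}$. If some $V_j$ is empty, the formula is unsatisfiable and we stop.

Connect $K$ bundles of parallel arcs in series, with one arc in bundle $j$ for each $v\in V_j$. Call the resulting paths *ordinary*. In parallel with this network add a path $t^*$ of $K$ arcs. We define two kinds of criteria.

A criterion of the first kind is indexed by $\xi\in\{\pm1\}^K$ and $z\in\{0,1\}^{3K}$. Arc $v$ of bundle $j$ costs $\xi_j(\langle z,v\rangle\bmod2)$, and each arc of $t^*$ costs 1. Suppose that ordinary paths $t,t'$ differ in $d$ bundles. By averaging, some $z$ gives different parities in at least $d/2$ of them. A suitable $\xi$ then gives $g_i(t',t)\ge d/2=\Delta(t,t')/4$. For $z=0$ we have $g_i(t^*,t)=K=\Delta(t,t^*)/2$. Thus $\sigma(t)\ge1/4$ for every ordinary $t$.

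For the second kind, form a multigraph on the blocks, with one edge for each variable and each pair of blocks containing it. Its degrees are at most $3KD$, so its edges split greedily into $6KD$ matchings, some possibly empty.

For each matching and each choice of signs on its edges, introduce a criterion that is zero on the arcs of $t^*$. On an ordinary path, it is the signed sum, over the edges of the matching, of the differences between the two values given to the variable of that edge. A block meets at most one edge of a matching, so the arc costs lie in $\{0,\pm1\}$. The maximum over the signs is the number of edges in the matching on which the two values disagree.

If the formula is satisfiable, some ordinary path has no disagreements. It is no worse than $t^*$ in any criterion. On the other hand, every ordinary path has a nonnegative criterion of the second kind. Hence $\sigma(t^*)=0$ and $\rho=0$.

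If the original formula is unsatisfiable, every ordinary path gives conflicting values to at least $\alpha\mu/D$ variables. Otherwise, extending its nonconflicting values arbitrarily would violate fewer than $\alpha\mu$ clauses. Some matching therefore has at least $\alpha\mu/(6KD^2)$ disagreements. Dividing by $\Delta(t,t^*)=2K$, we obtain $\sigma(t^*)\ge\alpha/(48D^2)$. Thus
$$\rho\ge\varepsilon_0=\min\{1/4,\ \alpha/(48D^2)\}.$$

The construction takes time $2^{O(\sqrt\mu)}$, and $mn=2^{O(\sqrt\mu)}$. We may assume $\eta\le1$. An algorithm as in the statement would then decide satisfiability in time $\exp(O(\mu^{1-\eta/2}))=2^{o(\mu_0)}$. □

**Corollary 4.** *Under ETH, for every fixed $\varepsilon<\varepsilon_0/2$, the radius $\rho$ of a path problem can be approximated with additive error $\varepsilon$ in quasi-polynomial time, but not in polynomial time.*

We close by noting the scope of these results. The upper bounds are quasi-polynomial when $1/\varepsilon$ is at most polylogarithmic in $mn$. Theorem 4 concerns $\min\{\rho_1,\rho_2\}$, and does not approximate the two radii separately. Theorem 1(a) holds for all systems of trajectories, but we leave open whether the algorithms extend to perfect matchings.
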